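# How Much Interaction Does Linear Quadratic RL Need? Rounds versus Samples under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The subject of this paper is the value of letting simulations interact in reinforcement learning (RL). The setting is discrete-time linear quadratic control with positive definite costs. For additive Gaussian noise and bounded queries, interaction saves at most a factor linear in the dimension. For multiplicative noise with kurtosis at most $\kappa$, it can save an exponential factor.

Let $\chi$ be a known bound on the ratio of the optimal Q-function to the running cost. A particle algorithm with $r\ge2$ rounds learns a near-optimal controller from $\chi^{4/(r-1)}$ simulator calls, up to factors polynomial in $\log\chi$, the effective horizon and the other parameters. Conversely, on a family of single-input systems of dimension about $\log_2\chi$, every $r$-round algorithm needs $\chi^{1/(8r)}/128$ calls merely to stabilize.

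With logarithmically many rounds, relative error $\varepsilon$ over horizon $T$ in state-action dimension $p$ costs $\tilde O(\kappa p^3T^2(\varepsilon^{-1}+\log\chi))$ calls. No other system constant appears, and no stabilizing gain is required. For time-varying systems with comparable numbers of states and inputs, the term $\kappa p^3T^2/\varepsilon$ is minimax optimal up to logarithms.

## 1 Introduction

The question studied here is how much an RL algorithm gains when its simulations exchange information. Time is discrete, and the state obeys a linear equation with random coefficients,
$$X_{t+1}=A_tX_t+B_tU_t,\qquad X_0=x,\tag{1}$$
where $X_t\in\mathbb R^d$ and $U_t\in\mathbb R^m$. The matrices $G_t:=[A_t\ B_t]$ are independent, and their laws are unknown. This is the classical model of state- and control-dependent noise. Throughout, $p:=d+m$.

Joshi et al. (2022, 2024) proposed that coupled simulations learn much faster than independent ones. Their dual ensemble Kalman filter (EnKF) keeps an ensemble close to $\mathcal N(0,P_t^{-1})$, where $P_t$ solves the Riccati equation. The evidence for the proposal consists of upper bounds and comparisons with particular competitors, most recently path integral control (Joshi et al., 2026). This leaves open whether independent simulations, processed in the best possible way, would do equally well.

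To decide this, interaction is measured in *rounds*. Simulations run separately within a round, and their data are pooled between rounds. Plain Monte Carlo has one round, policy optimization has one per gradient step, and the dual EnKF has one per time step.

**The particle system studied here.** Each round draws state-action particles
$$Y_t^i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Lambda_t^{-1}),\qquad 0\le t<T,\quad 1\le i\le N,\tag{2}$$
and passes each one through the simulator once. The design has three parts.

- (i) The precision $\Lambda_t$ is the Q-function matrix estimated in the preceding round. This is the only coupling between particles.
- (ii) The new estimate is computed backward in time from ensemble averages.
- (iii) The state covariance is inflated, by an amount that decreases geometrically over the rounds.

**Contributions:** **(i)** For the additive-noise simulator of Joshi et al. (2024), with queries restricted to a ball, interaction reduces the number of calls by at most a factor $p+1$ (Proposition 1). **(ii)** For (1), under Assumptions 1 and 2, the dependence on the condition number $\chi$ falls to $\chi^{O(1/r)}$ with $r$ rounds, up to logarithms (Theorem 1). **(iii)** No algorithm does better than $\chi^{\Omega(1/r)}$ in the worst case. This gives an exponential separation between interacting and independent simulations (Theorem 2). **(iv)** For time-varying finite-horizon problems with $m\asymp d$, the leading term of the upper bound is optimal up to logarithms, jointly in dimension, horizon, kurtosis and accuracy (Theorem 3).

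## 2 Problem formulation

**Notation:** $|z|_M^2:=z^\top Mz$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. State-action pairs are written $z=(x,u)$, and $p\times p$ matrices are partitioned accordingly. The letter $C$ denotes universal constants.

Two objectives are considered, with known positive definite matrices $M_t$, $Q_T$ and $M$:
$$J(x;U)=\mathbb E\Big[\sum_{t=0}^{T-1}|(X_t,U_t)|^2_{M_t}+|X_T|_{Q_T}^2\Big],\tag{FH}$$
$$J(x;U)=\mathbb E\Big[\sum_{t=0}^{\infty}|(X_t,U_t)|^2_{M}\Big].\tag{IH}$$
In (IH), the $G_t$ are identically distributed. A linear feedback is *$\varepsilon$-optimal* if its cost is at most $(1+\varepsilon)\min_UJ(x;U)$ for every $x$. For (IH), finite cost implies mean-square stability.

**Assumption 1.** For a known $\kappa\ge1$ and all $t$, $v\in\mathbb R^d$, $z\in\mathbb R^p$,
$$\mathbb E(v^\top G_tz)^4\le\kappa\,\big(\mathbb E(v^\top G_tz)^2\big)^2<\infty.$$

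Every Gaussian $G_t$ satisfies this with $\kappa=3$, whatever its mean and covariance. The noise need not be small.

**Definition 1 (Simulator).** A call $\mathcal S_t(z)$ returns $Gz$, where $G$ is a fresh independent copy of $G_t$. The matrix itself is not revealed.

**Definition 2 (Rounds).** A *rollout* starts at any chosen time and state. It repeatedly selects a control, calls the simulator, and moves to the returned state, until it chooses to stop. An *$r$-round algorithm* runs $r$ successive batches of rollouts. The choices of a rollout may depend arbitrarily on its own past, on all earlier batches and on a shared random seed. They may not depend on other rollouts in the same batch. The output is any function of the data and the seed. The algorithm *uses $n\ge1$ calls* if it never makes more than $n$.

One round already allows nonlinear, history-dependent exploration from arbitrary states. For additive noise, little more is needed.

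**Proposition 1 (Additive noise).** *Suppose the simulator returns $Fz+\sigma w$, with $F,\sigma$ unknown and $w$ standard normal, and that queries must satisfy $|z|\le R$. The output law of any algorithm that uses $n$ calls can be reproduced by a one-round algorithm that uses $(p+1)n$ calls.*

*Proof.* Query each of $0,Re_1,\dots,Re_p$ in advance, $n$ times. Run the given algorithm, and answer a query $z$ with
$$\sum_j(z_j/R)\,\mathcal S(Re_j)+(1-|z|^2/R^2)^{1/2}\,\mathcal S(0),$$
using fresh stored responses. This vector has law $\mathcal N(Fz,\sigma\sigma^\top)$. ∎

If queries are unrestricted, $p$ sufficiently large ones determine $F$ to any accuracy. The noise in (1) cannot be scaled away in this manner.

### 2.1 Riccati equation and the Q-function

For $H\succ0$, define
$$\Pi(H):=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux}=\big((H^{-1})_{xx}\big)^{-1},\qquad\Gamma(H):=-H_{uu}^{-1}H_{ux}.$$
Completing the square gives
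$$|(x,u)|_H^2=|x|^2_{\Pi(H)}+|u-\Gamma(H)x|^2_{H_{uu}}.\tag{3}$$
In particular, $\Pi$ is monotone and homogeneous. The difference Riccati equation (DRE) is
$$H_t=M_t+\mathbb E[G_t^\top P_{t+1}G_t],\qquad P_t=\Pi(H_t),\qquad P_T=Q_T.\tag{4}$$
The Q-function is $|z|^2_{H_t}$, the value function is $|x|^2_{P_t}$, and the optimal gain is $K_t=\Gamma(H_t)$.

Problem (IH) has finite value exactly when the recursion has a stationary solution $\bar H,\bar P\succ0$. The value is then $|x|_{\bar P}^2$, and $\bar K=\Gamma(\bar H)$ is optimal (Du et al., 2020, Theorem 1.1).

**Assumption 2.** For (FH), a number $\chi\ge1$ is known with $H_t\preceq\chi M_t$ for all $t$. For (IH), the value is finite, and a number $\chi\ge 1$ and an integer $h\ge1$ are known such that $\bar H\preceq\chi M$ and, under the optimal gain,
$$\mathbb E|X_h|^2_{\bar P}\le\tfrac12|x|^2_{\bar P}\quad\text{for all }x.$$

Such numbers exist whenever the value is finite. The integer $h$ is the effective horizon. It may be exponentially smaller than $\chi$, as in Section 4.1. For (FH), put $h:=T$.

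## 3 Interacting particle algorithm

### 3.1 One round: approximating an inflated DRE

Let $Q_t:=\Pi(M_t)$ for $t<T$. Under $\mathcal N(0,H^{-1})$, the state has covariance $\Pi(H)^{-1}$. Inflating this covariance by $\lambda Q_t^{-1}$, with $\lambda\ge0$, gives the recursion
$$H_t^\lambda=M_t+\mathbb E[G_t^\top P^\lambda_{t+1}G_t],\qquad P_t^\lambda=\big(\Pi(H_t^\lambda)^{-1}+\lambda Q_t^{-1}\big)^{-1},\tag{5}$$
started from $P_T^\lambda=Q_T/(1+\lambda)$. The case $\lambda=0$ is (4).

A round takes as inputs the precisions $\Lambda_t$, an inflation $\lambda$, a mismatch factor $b\ge1$ and an accuracy $\rho$. Let $\delta$ be the failure probability and $C_0$ a sufficiently large universal constant. Set
$$\ell:=\log\frac{12pTr}{\delta},\qquad v:=45\kappa p^3b^2,\qquad N:=\Big\lceil\frac{C_0vT\ell^2}{\rho^2}\Big\rceil,\qquad\beta:=\sqrt{\frac{NvT}{\ell}}.\tag{6}$$

**(i) Sampling.** Draw independent $\zeta_t^i\sim\mathcal N(0,I_p)$, put $Y_t^i=\Lambda_t^{-1/2}\zeta_t^i$, and call $\mathcal S_t(Y_t^i)$. These are $NT$ separate rollouts of length one.

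**(ii) Averaging.** Put $\hat P_T=Q_T/(1+\lambda)$. For $t=T-1,\dots,0$, compute
$$\begin{aligned}
y_t^i&=|Y_t^i|_{M_t}^2+|\mathcal S_t(Y_t^i)|^2_{\hat P_{t+1}},\\
\hat H_t&=\Lambda_t^{1/2}\Big[\frac1N\sum_{i=1}^N\operatorname{clip}_\beta\Big(\tfrac12y_t^i\big(\zeta_t^i\zeta_t^{i\top}-I\big)\Big)\Big]\Lambda_t^{1/2},\\
\hat P_t&=\big(\Pi(\hat H_t)^{-1}+\lambda Q_t^{-1}\big)^{-1}.
\end{aligned}\tag{7}$$
Here $\operatorname{clip}_\beta$ truncates eigenvalues to $[-\beta,\beta]$. If some $\hat H_t$ is not positive definite, the algorithm stops and returns zero gains.

### 3.2 Coupling the rounds and approximating the optimal control

Fix $r\ge2$ and let $b_*:=(T\chi^2)^{1/(r-1)}$. The first round uses $\Lambda_t=M_t$. Every later round uses $\Lambda_t=\hat H_t$ from the round before. The other inputs are in Table 1.

*Table 1: Inputs to round $k$.*

| Round | $\lambda$ | $b$ | $\rho$ |
|---|---|---|---|
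| $k<r$ | $\lambda_k:=\chi b_*^{-k}$ | $b_*$ | $1/4$ |
| $k=r$ | $0$ | $4$ | $\rho_*:=\sqrt\varepsilon\,/\,\big(14(\lceil\log_2h\rceil+4)\big)$ |

For (FH), the output is $\hat K_t=\Gamma(\hat H_t)$ from the last round. For (IH), run the same algorithm with
$$M_t=M,\qquad Q_T=\Pi(M),\qquad T=h\big(1+\lceil\log_2(\chi/\rho_*)\rceil\big),\tag{8}$$
and output the constant gain $\hat K=h^{-1}\sum_{t<h}\hat K_t$.

**Theorem 1.** *Consider (FH), or (IH) with $T$ as in (8), under Assumptions 1 and 2. Let $\varepsilon,\delta\in(0,1)$ and $r\ge2$. The algorithm has $r$ rounds and uses*
$$n\le C\kappa p^3T^2\ell^4\Big(\frac1\varepsilon+r\,(T\chi^2)^{2/(r-1)}\Big)\tag{9}$$
*calls. With probability at least $1-\delta$, its output is $\varepsilon$-optimal. In particular, $r=2+\lceil\log_2(T\chi^2)\rceil$ gives*
$$n\le C\kappa p^3T^2\ell^4\big(\varepsilon^{-1}+\log(2T\chi)\big).\tag{10}$$

*Proof.* See Appendices A and B. ∎

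The proof measures the relative error $Z$ of the value matrix by $Z+Z^{-1}-2I$, which treats the Riccati equation and its dual symmetrically. An exact Riccati step dissipates this quantity, and the amount dissipated bounds the loss due to the wrong gain. A sampling error is therefore charged once, however many gains it later affects. This is why $N$ need only be linear in $T$.

### 3.3 Comparison of sample complexity to earlier work

*Table 2: Results on learning with multiplicative noise.*

| Work | Data | Guarantee |
|---|---|---|
| Gravell et al. (2019) | rollouts, from a stabilizing gain | polynomial in the problem data |
| Du et al. (2020) | whole matrices $G_t$ | almost sure convergence |
| Coppens and Patrinos (2022) | transitions | perturbation bound with model-dependent constants |
| This paper | simulator calls | (9) and (10), with lower bounds |

Gravell et al. (2019) prove global convergence of policy gradient. Their model-free bound assumes bounded noise and is polynomial in the cost of the initial gain. For the systems in Section 4.1, every gain has exponentially large cost from an isotropic initial state.

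Du et al. (2020) analyze Q-learning when the sampled matrices are observed, and leave a version based on inputs and outputs for future work. Theorem 1 gives a finite-sample algorithm of that kind in the simulator setting.

Coppens and Patrinos (2022) identify second moments from transitions and bound the resulting suboptimality. They note that their dependence on dimension may not be tight. The rate $1/\varepsilon$ reflects the quadratic dependence of cost on estimation error, known for additive noise from Mania et al. (2019).

Tsiamis et al. (2022) prove exponential lower bounds for learning from a single trajectory with additive noise. The lower bound in Theorem 2 holds even though rollouts may start from arbitrary states.

### 3.4 Conceptual comparison to other sampling methods

The idea of sampling with the inverse Riccati solution as covariance is due to Joshi et al. (2022, 2024). Here it serves as an experimental design for fitted Q-iteration. The algorithm differs from their dual EnKF, and their continuous-time and risk-sensitive problems are not treated.

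Adaptive design is known to help in heteroscedastic regression (Chaudhuri et al., 2017) and in quantum tomography (Chen et al., 2023). These are static relatives of the problem of estimating one $H_t$. The inflation schedule is a continuation method, like the discount annealing of Perdomo et al. (2021). Spectral truncation follows Minsker (2018). The dissipation inequality has the role that the total variance bound of Azar et al. (2013) has for finite Markov decision processes.

## 4 Benchmark systems and lower bounds

### 4.1 A relay chain: interaction is necessary

Let $d\ge3$, $m=1$, $M=I$ and $\theta\in[0,1)$. At each step, a fair coin selects one of two modes:
$$x^+=\begin{cases}\big(0,\ 2g(u-\theta x_1),\ 2x_2,\dots,2x_{d-1}\big)&\text{(relay)},\\ (2x_d,0,\dots,0)&\text{(return)},\end{cases}\tag{11}$$
where $g\sim\mathcal N(0,1)$ is independent of the coin. Only $\theta$ is unknown.

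**Theorem 2.** *Every system (11) satisfies $\mathbb E[G^\top G]\preceq4I$, and satisfies Assumptions 1 and 2 for (IH) with $\kappa=6$, $h=d$ and $\chi=2^{d+3}$. Suppose an $r$-round algorithm uses $n$ calls and, for every $\theta$, returns a mean-square stabilizing constant gain with probability at least $1/2$. Then*
$$n\ \ge\ 2^{d/(8r)-6}\ \ge\ \chi^{1/(8r)}/128.\tag{12}$$

*Proof.* See Appendix C.1. ∎

Consider the class of all systems with these values of $d,m,\kappa,h,\chi$. For $2\le r\le d$, Theorems 1 and 2 place the cost of stabilization between $2^{d/(8r)-6}$ and $\operatorname{poly}(d)\,2^{4d/(r-1)}$. Independent simulations need exponentially many calls. Order $d/\log d$ rounds are necessary and sufficient for polynomially many calls. The best constant in the exponent is not determined here.

### 4.2 A time-varying family: the leading term is optimal

**Theorem 3.** *Let $d,m,T\ge1$, $\kappa\ge9$, $0<\varepsilon\le10^{-4}$ and $\chi\ge7dT/\varepsilon$. Suppose an algorithm, with any number of rounds, uses $n$ calls and returns $\varepsilon$-optimal gains with probability at least $2/3$ on every problem (FH) satisfying Assumptions 1 and 2. Then*
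$$n\ge10^{-6}\,\kappa\,d\,m^2\,T^2/\varepsilon.\tag{13}$$

*Proof.* See Appendix C.2. ∎

For $m\asymp d$, this matches the first term of (10) up to logarithms. Optimality is not claimed for other ratios $m/d$, or for the dependence on $h$ in (IH).

## Appendix A. Theory

### A.1 Averaging maps

Call $\Psi(X)=\mathbb E[F^\top XF]$ an *averaging map* if $\Psi(I)\preceq I$. The random matrix $F$ may be rectangular. Averaging maps preserve the semidefinite order and are closed under composition. For $Z\succ0$, put
$$f(Z):=Z+Z^{-1}-2I\succeq0.$$
The next lemma collects inequalities of Kadison (1952) and Choi (1974).

**Lemma 1.** *Let $\Psi$ be an averaging map, $X$ symmetric, $Z\succ0$ and $W=I+\Psi(Z-I)$. Then $\|\Psi(X)\|\le\|X\|$ and $\Psi(X)^2\preceq\Psi(X^2)$. Also $W\succ0$, and*
$$W^{-1}-I\preceq\Psi(Z^{-1}-I),\qquad f(W)\preceq\Psi(f(Z)).$$

*Proof.* The norm bound follows from order preservation. Apply $\Psi$ blockwise to the positive semidefinite matrices
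$$\begin{pmatrix}X^2&X\\X&I\end{pmatrix},\qquad\begin{pmatrix}Z&I\\I&Z^{-1}\end{pmatrix}.$$
Add $I-\Psi(I)$ to the last block of the first and to all four blocks of the second. This gives
$$\begin{pmatrix}\Psi(X^2)&\Psi(X)\\\Psi(X)&I\end{pmatrix}\succeq0,\qquad\begin{pmatrix}W&I\\I&I+\Psi(Z^{-1}-I)\end{pmatrix}\succeq0.$$
The second relation forces $W\succ0$. Schur complements give the bounds on $\Psi(X)^2$ and $W^{-1}$. Adding $W-I=\Psi(Z-I)$ gives the bound on $f(W)$. ∎

### A.2 Dissipation in one Riccati step

In this subsection, $(H_t,P_t)$ denotes any positive definite solution of the recursion (5), called the *reference*, and $K_t=\Gamma(H_t)$. Let $\hat P_{t+1},\hat H_t\succ0$ be arbitrary. Define $\hat P_t$ by the last line of (7), and let $\hat K_t=\Gamma(\hat H_t)$. Put
$$\tilde H_t:=M_t+\mathbb E[G_t^\top\hat P_{t+1}G_t],$$
with the expectation over $G_t$ only. The normalized matrices are
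$$Z_t=P_t^{-1/2}\hat P_tP_t^{-1/2},\qquad W_t=H_t^{-1/2}\hat H_tH_t^{-1/2},\qquad\tilde W_t=H_t^{-1/2}\tilde H_tH_t^{-1/2}.$$
Then $\tilde W_t=I+\Psi_t(Z_{t+1}-I)$, where $\Psi_t$ is the averaging map with $F=P_{t+1}^{1/2}G_tH_t^{-1/2}$.

**Lemma 2.** *There is a matrix $L_t$ with $\|L_t\|\le1$, depending only on the reference, and a matrix $D_t\succeq0$ with the following properties. Write $\Phi_t(X):=L_t^\top\Psi_t(X)L_t$.*

*(a) If $W_t\succeq\frac12I$, then*
$$f(Z_t)+\tfrac12D_t\preceq\Phi_t(f(Z_{t+1}))+L_t^\top\big(f(W_t)-f(\tilde W_t)\big)L_t.\tag{14}$$

*(b) If $\lambda=0$, then $Z_t^{-1}-I=L_t^\top(W_t^{-1}-I)L_t$, the map $\Phi_t$ has $F=P_{t+1}^{1/2}(A_t+B_tK_t)P_t^{-1/2}$, and*
$$D_t=P_t^{-1/2}(\hat K_t-K_t)^\top H_{t,uu}(\hat K_t-K_t)P_t^{-1/2}.\tag{15}$$

*Proof.* Drop the index $t$. Let $P_\circ=\Pi(H)$ and $Z_\circ=P_\circ^{-1/2}\Pi(\hat H)P_\circ^{-1/2}$. Define
$$V_1=H^{1/2}\begin{pmatrix}I\\K\end{pmatrix}P_\circ^{-1/2},\qquad V_2=H^{1/2}\begin{pmatrix}0\\I\end{pmatrix}H_{uu}^{-1/2}.$$
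By (3), the matrix $[V_1\ V_2]$ is orthogonal. The blocks $W_{ij}=V_i^\top WV_j$ represent $\hat H$ in the coordinates $\big(P_\circ^{1/2}x,\ H_{uu}^{1/2}(u-Kx)\big)$. Minimizing over the second coordinate gives
$$Z_\circ=W_{11}-W_{12}W_{22}^{-1}W_{21},\qquad H_{uu}^{1/2}(\hat K-K)P_\circ^{-1/2}=-W_{22}^{-1}W_{21}.$$
Block inversion gives $Z_\circ^{-1}=V_1^\top W^{-1}V_1$. Hence
$$V_1^\top f(W)V_1=f(Z_\circ)+W_{12}W_{22}^{-1}W_{21}.$$

Next let $R=P_\circ^{-1/2}P^{1/2}$, which has norm at most one. The inflation step reads $Z^{-1}=I+R^\top(Z_\circ^{-1}-I)R$. Since $f(Z)=f(Z^{-1})$, Lemma 1 gives $f(Z)\preceq R^\top f(Z_\circ)R$.

Set $L=V_1R$ and $D=R^\top W_{12}W_{22}^{-2}W_{21}R$. If $W\succeq\frac12I$, then $W_{22}^{-2}\preceq2W_{22}^{-1}$, and so
$$f(Z)+\tfrac12D\preceq L^\top f(W)L.$$
Lemma 1 also gives $f(\tilde W_t)\preceq\Psi_t(f(Z_{t+1}))$, which proves (a). If $\lambda=0$, then $R=I$, and (b) follows from the formulas above. ∎

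Write $\Phi_{s,t}:=\Phi_s\circ\dots\circ\Phi_{t-1}$, with $\Phi_{s,s}$ the identity. For the stationary reference of (IH), write $\Phi_t=\Phi$. Assumption 2 then says that $\Phi^h(I)\preceq\frac12I$.

### A.3 The inflation path

**Lemma 3.** *Let $H_t$ solve (4), with $H_t\preceq\chi M_t$ for all $t$. For $\lambda\ge0$ and $b\ge1$,*
$$M_t\preceq H_t^\chi\preceq2M_t,\qquad H_t^\lambda\preceq H_t^{\lambda/b}\preceq bH_t^\lambda,\qquad H_t^\lambda\preceq H_t\preceq(1+T\lambda\chi)H_t^\lambda.$$

*Proof.* By backward induction, $H_t^\lambda$ and $P_t^\lambda$ are nonincreasing in $\lambda$. Also $Q_t\preceq P_t\preceq\chi Q_t$ for $t\le T$.

For the first claim, $P_{t+1}^\chi\preceq Q_{t+1}/\chi\preceq P_{t+1}/\chi$. Thus $H_t^\chi\preceq M_t+H_t/\chi\preceq2M_t$.

For the second, $P_{t+1}^{\lambda/b}\preceq bP_{t+1}^\lambda$ implies $H_t^{\lambda/b}\preceq bH_t^\lambda$, which implies $P_t^{\lambda/b}\preceq bP_t^\lambda$. The inequality holds at time $T$.

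For the third, suppose $(P_{t+1}^\lambda)^{-1}\preceq cP_{t+1}^{-1}$ with $c\ge1$. Then $H_t\preceq cH_t^\lambda$ and $(P_t^\lambda)^{-1}\preceq(c+\lambda\chi)P_t^{-1}$. Start from $c=1+\lambda\chi$ at time $T$. ∎

### A.4 Cost of a perturbed gain

Inequality (14) controls the gain error along *optimal* trajectories. The next lemma transfers this control to the learned trajectories. It uses the dyadic splitting of a triangular matrix, as in Kwapień and Pełczyński (1970).

**Lemma 4.** *Take the solution of (FH), or the stationary solution of (IH), as the reference. Let $\hat K_t$ be deterministic gains, and define $D_t$ by (15). Suppose that*
$$\sum_{t\ge s}\Phi_{s,t}(D_t)\preceq\eta^2I\ \text{ for all }s,\qquad\eta\,(\lceil\log_2h\rceil+4)\le\tfrac12.$$
*Then the gains $\hat K_t$ are $4\eta^2$-optimal.*

*Proof.* Work on the horizon $T$ for (FH), and on an arbitrary finite horizon for (IH). Consider square-integrable sequences $w$ in which $w_t$ depends only on $G_0,\dots,G_{t-1}$, with norm $\|w\|^2=\sum_t\mathbb E|w_t|^2_{H_{t,uu}}$. Under the control $U_t=K_tX_t+w_t$, summing (3) gives
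$$\mathbb E\Big[\sum_{t<s}|(X_t,U_t)|_{M_t}^2+|X_s|^2_{P_s}\Big]=|x|_{P_0}^2+\sum_{t<s}\mathbb E|w_t|^2_{H_{t,uu}}.\tag{16}$$
Let $\mathcal T$ map $w$ to the sequence $(\hat K_t-K_t)X_t$ obtained from $x=0$. This operator is linear and strictly causal.

Suppose $w$ is supported before time $s$. By (16), $\mathbb E|X_s|_{P_s}^2\le\|w\|^2$. From time $s$ on, the state follows the optimal closed loop, driven by coefficients independent of $X_s$. The hypothesis therefore shows that the block of $\mathcal T$ from times $<s$ to times $\ge s$ has norm at most $\eta$.

Divide time into intervals of length $h$, and bisect each interval recursively. A pair $t'<t$ in the same interval is separated at exactly one of $\lceil\log_2h\rceil$ levels. The blocks at a given level have disjoint input supports and disjoint output supports. Each level thus contributes at most $\eta$ to $\|\mathcal T\|$.

For (IH), there are also blocks joining intervals at distance $j\ge1$. The state crosses $j-1$ full intervals without input, so these blocks together have norm at most $\eta2^{-(j-1)/2}$. Their sum over $j$ is less than $4\eta$. In both cases, $\|\mathcal T\|\le\frac12$.

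The feedback $\hat K_t$ corresponds to $w=w^0+\mathcal Tw$, where $w_t^0=(\hat K_t-K_t)X_t^*$ and $X^*$ is the optimal trajectory from $x$. The hypothesis gives $\|w^0\|\le\eta|x|_{P_0}$, so $\|w\|\le2\eta|x|_{P_0}$. Substitute this into (16). For (IH), let the horizon tend to infinity. ∎

## Appendix B. Error analysis

The following consequence of the matrix Freedman inequality (Tropp, 2011) is used. Consider a martingale of symmetric matrices of size at most $p$, started at zero. Suppose its increments have norm at most $a$ and its predictable quadratic variation has norm at most $V$. Then its final norm is at most
$$2\sqrt{V\ell}+2a\ell\tag{17}$$
with probability at least $1-2pe^{-\ell}$.

### B.1 Accuracy of one round

**Proposition 2.** *Let Assumption 1 hold, and consider one round with fixed precisions $\Lambda_t$. Let $T'\le T$, and fix a reference solving (5) for $t<T'$ with*
$$\tfrac12\Lambda_t\preceq H_t\preceq2b\Lambda_t,\qquad t<T'.\tag{18}$$
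*Let $\rho\in(0,\frac14]$ be any number with $N\ge C_0vT\ell^2/\rho^2$. Outside an event of probability $6pTe^{-\ell}$, the following holds. If (7) reaches time $T'$ with $\|Z_{T'}-I\|\le\rho/2$, then for all $s<T'$,*
$$\|Z_s-I\|\le\rho,\qquad\|W_s-I\|\le\tfrac12,\qquad\sum_{t=s}^{T'-1}\Phi_{s,t}(D_t)\preceq\rho^2I.$$

*Proof.* Put $\gamma^2=vT/N$, so that $\gamma\ell\le\rho/\sqrt{C_0}$. Reveal the samples in order of decreasing $t$, one particle at a time. Let $E_t$ be the event that (7) reaches time $t+1$ and that $\|Z_{t'}-I\|\le\rho$ for $t<t'\le T'$. This event is determined before the samples at time $t$ are revealed. On $E_t$,
$$\|\tilde W_t-I\|\le\rho,\qquad\tilde H_t\preceq3b\Lambda_t.$$

**Step 1: moments.** Condition on the samples at later times, and suppose $E_t$ holds. For one particle, let $O=\frac12y(\zeta\zeta^\top-I)$ and $H'=\Lambda_t^{-1/2}\tilde H_t\Lambda_t^{-1/2}$. Then $\mathbb E[y\mid\zeta]=\zeta^\top H'\zeta$, and the Gaussian fourth-moment formula gives $\mathbb EO=H'$.

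Write $|\cdot|^2_{\hat P_{t+1}}$ as a sum of squares of linear forms. Minkowski's inequality and Assumption 1 give
$$\mathbb E[y^2\mid\zeta]\le\kappa(\zeta^\top H'\zeta)^2\le9\kappa b^2|\zeta|^4.$$
Since $p\ge2$,
$$\mathbb E\big[|\zeta|^4(\zeta\zeta^\top-I)^2\big]=(p+2)\big((p+4)^2+p\big)I\preceq20p^3I.$$
Thus $\mathbb EO^2\preceq vI$. Scalar inequalities applied to the eigenvalues give
$$\operatorname{clip}_\beta(O)^2\preceq O^2,\qquad\pm\big(O-\operatorname{clip}_\beta(O)\big)\preceq O^2/\beta.$$

By (18), $\|\Lambda_t^{1/2}H_t^{-1/2}\|^2\le2$. Therefore
$$\Xi_t:=W_t-\tilde W_t=\Xi_t^0+\sum_{i=1}^N\xi_t^i,$$
where $\Xi_t^0$ is the conditional bias, the $\xi_t^i$ are conditionally independent and centered, and
$$\|\Xi_t^0\|\le\frac{2\gamma\sqrt\ell}{T},\qquad\|\xi_t^i\|\le\frac{4\gamma}{\sqrt\ell},\qquad\sum_i\mathbb E(\xi_t^i)^2\preceq\frac{4\gamma^2}{T}I.\tag{19}$$
Off $E_t$, redefine these errors to be zero and $\tilde W_t$ to be $I$.

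**Step 2: expansion.** Let $\mathcal L_t(X):=X-\tilde W_t^{-1}X\tilde W_t^{-1}$. On $E_t$, if $W_t\succeq\frac12I$, the resolvent identity gives
$$\begin{aligned}f(W_t)-f(\tilde W_t)&=\mathcal L_t(\Xi_t)+\tilde W_t^{-1}\Xi_tW_t^{-1}\Xi_t\tilde W_t^{-1}\\&\preceq\mathcal L_t(\Xi_t)+2\tilde W_t^{-1}\Xi_t^2\tilde W_t^{-1}.\end{aligned}\tag{20}$$
Write $\mathcal L_t(X)=X_1+X_2$, with $X_1=(I-\tilde W_t^{-1})X$ and $X_2=\tilde W_t^{-1}X(I-\tilde W_t^{-1})$. For symmetric $X$, one has $\mathcal L_t(X)^2\preceq2X_1X_1^\top+2X_2X_2^\top$. It follows that
$$\|\mathcal L_t(X)\|\le4\rho\|X\|,\qquad\|\mathbb E\,\mathcal L_t(\xi_t^i)^2\|\le C\rho^2\|\mathbb E(\xi_t^i)^2\|,\tag{21}$$
with the same conditioning as in Step 1.

**Step 3: concentration.** Let $\mathcal A_{s,t}(X):=\Phi_{s,t}(L_t^\top XL_t)$. This is a deterministic averaging map. For each $s<T'$, each of the following bounds fails with probability at most $2pe^{-\ell}$:
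$$\|\Xi_s\|\le14\gamma\sqrt\ell,\tag{22}$$
$$\Big\|\sum_{t=s}^{T'-1}\mathcal A_{s,t}\big(\mathcal L_t(\Xi_t)\big)\Big\|\le C\rho\gamma\sqrt\ell,\tag{23}$$
$$\Big\|\sum_{t=s}^{T'-1}\mathcal A_{s,t}(\Upsilon_t)\Big\|\le C\gamma^2\ell^2,\qquad\Upsilon_t:=\tilde W_t^{-1}\Xi_t^2\tilde W_t^{-1}\,\mathbf 1\{\|\Xi_t\|\le14\gamma\sqrt\ell\}.\tag{24}$$

Bound (22) follows directly from (17) and (19).

In (23), the biases contribute at most $8\rho\gamma\sqrt\ell$. By (19), (21) and Lemma 1, the remaining terms form a martingale with $a=C\rho\gamma/\sqrt\ell$ and $V=C\rho^2\gamma^2$. Apply (17).

In (24), each summand is positive semidefinite and has norm at most $C\gamma^2\ell$. By (19), its conditional mean has norm at most $C\gamma^2\ell/T$. After centering, (17) applies with $a=C\gamma^2\ell$ and $V=C\gamma^4\ell^2$.

**Step 4: induction.** Suppose (22)–(24) hold for all $s$, and that $\|Z_{T'}-I\|\le\rho/2$. Then $E_{T'-1}$ holds, and $f(Z_{T'})\preceq\frac27\rho^2I$.

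Assume $E_s$, which implies $E_t$ for $s\le t<T'$. For large $C_0$, (22) gives $\|W_t-I\|\le\rho+14\gamma\sqrt\ell\le\frac12$ for these $t$. Iterating (14), and using (20) and (22)–(24),
$$f(Z_s)+\frac12\sum_{t=s}^{T'-1}\Phi_{s,t}(D_t)\preceq\Big(\frac27\rho^2+C\rho\gamma\sqrt\ell+C\gamma^2\ell^2\Big)I\preceq\frac{\rho^2}{2}I,$$
again for large $C_0$. Every eigenvalue $z$ of $Z_s$ satisfies $(z-1)^2/z\le\rho^2/2$. This forces $z\le2$, and then $|z-1|\le\rho$. All three conclusions hold at $s$, and the induction continues. ∎

### B.2 Obtaining the bounds in Theorem 1

The counts (9) and (10) follow from (6), Table 1 and $\log h\le\ell$. Proposition 2 will be applied at most $r+1$ times, each time conditionally on the earlier rounds. The total failure probability is at most $6(r+1)pTe^{-\ell}\le\delta$.

**Finite horizon.** Put $\lambda_0=\chi$. The claim is that the precisions used in round $k$ satisfy
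$$\tfrac12\Lambda_t\preceq H_t^{\lambda_{k-1}}\preceq2\Lambda_t.\tag{25}$$
Lemma 3 gives this for $k=1$. If it holds for some $k<r$, Lemma 3 gives (18) for the reference $H^{\lambda_k}$ with $b=b_*$. Apply Proposition 2 with $T'=T$ and $Z_T=I$. The conclusion $\|W_t-I\|\le\frac12$ implies (25) for $k+1$.

Since $\lambda_{r-1}=1/(T\chi)$, Lemma 3 and (25) show that in the last round
$$\tfrac12\Lambda_t\preceq H_t\preceq4\Lambda_t.\tag{26}$$
Proposition 2, with reference (4), now gives the hypothesis of Lemma 4 with $\eta=\rho_*$. Since $4\rho_*^2\le\varepsilon$, the output is $\varepsilon$-optimal.

**Infinite horizon.** Let $(H_t,P_t)$ solve (4) for the data (8). By monotonicity, $P_t\preceq\bar P$ and $H_t\preceq\bar H\preceq\chi M$. The preceding argument therefore applies. It gives (26) and
$$(1-\rho_*)P_h\preceq\hat P_h\preceq(1+\rho_*)P_h.$$

To compare $P_t$ with $\bar P$, apply Lemma 2(b) with the stationary reference and with the exact sequence $(H_t,P_t)$ in place of the estimates. Then $W_t=\tilde W_t$, and Lemma 1 gives $Z_t^{-1}-I\preceq\Phi(Z_{t+1}^{-1}-I)$. Since $\bar P\preceq\chi Q_T$, for $t\le h$,
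$$\bar P^{1/2}P_t^{-1}\bar P^{1/2}-I\preceq\chi\,\Phi^{T-t}(I)\preceq\rho_*I.$$
Consequently,
$$\|\bar P^{-1/2}\hat P_h\bar P^{-1/2}-I\|\le2\rho_*,\qquad\tfrac12\Lambda_t\preceq\bar H\preceq2H_t\preceq8\Lambda_t\quad(t<h).$$

Apply Proposition 2 to the last round once more, with the stationary reference, $T'=h$ and $\rho=4\rho_*$. With $D_t$ now defined relative to $\bar K$,
$$\sum_{t=s}^{h-1}\Phi^{t-s}(D_t)\preceq16\rho_*^2I,\qquad0\le s<h.$$
Let $\bar D$ be the matrix (15) for the averaged gain $\hat K$. By convexity, $\bar D\preceq h^{-1}\sum_{t<h}D_t$. Split the pairs $(k,t)$ according to whether $k<t$, and use $\sum_j\Phi^j(I)\preceq2hI$:
$$\sum_{k\ge0}\Phi^k(\bar D)\preceq\frac1h\Big[\sum_{s=1}^{h-1}\sum_{t=s}^{h-1}\Phi^{t-s}(D_t)+\sum_{j\ge0}\Phi^j\Big(\sum_{t=0}^{h-1}\Phi^t(D_t)\Big)\Big]\preceq48\rho_*^2I.$$
Lemma 4 applies with $\eta=7\rho_*$, and $4\eta^2\le\varepsilon$. ∎

## Appendix C. Details of the lower bounds

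### C.1 Obtaining the bound in (12)

**Parameters of the model.** Given the mode, $v^\top Gz$ is Gaussian or constant. Its conditional fourth moment is at most three times its squared conditional second moment. Averaging over the two modes gives $\kappa=6$. Also,
$$\mathbb E|Gz|^2=2(u-\theta x_1)^2+2\sum_{j\ge2}x_j^2\le4|z|^2.$$

For $\bar P=\operatorname{diag}(\pi_1,\dots,\pi_d)$ and $\pi_{d+1}:=\pi_1$, the stationary equation reads
$$\pi_j=1+2\pi_{j+1}\quad(2\le j\le d),\qquad\pi_1=1+\theta^2\frac{2\pi_2}{1+2\pi_2}.$$
By continuity, it has a solution with $\pi_1\in[1,2]$. The largest entry is $\pi_2\le3\cdot2^{d-1}-1$. Hence $\bar H\preceq(1+4\pi_2)I\preceq2^{d+3}I$.

Write $s_j(t)=\mathbb EX_{t,j}^2$, with cyclic indices. Under any control, $s_{j+1}(t+1)=2s_j(t)$ for $j\ge2$, so $\pi_{j+1}s_{j+1}(t+1)\le\pi_js_j(t)$. Under the optimal gain,
$$\pi_2s_2(t+1)=\frac{2\pi_2\theta^2}{(1+2\pi_2)^2}\,s_1(t)\le\tfrac14\pi_1s_1(t).$$
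In $d$ steps, each weighted second moment passes once through this link. Thus $h=d$ is admissible.

**What stabilization requires.** Apply $u=k^\top x$ from $X_0=e_1$. The state is always either a multiple of $e_1$ or orthogonal to it. Hence $s_2(t+1)\ge2(k_1-\theta)^2s_1(t)$, and
$$s_1(t+d)\ge2^d(k_1-\theta)^2s_1(t).$$
A stabilizing gain must therefore satisfy $|k_1-\theta|<2^{-d/2}$.

**A surrogate experiment.** Let $\theta$ be uniform on $[0,1)$. Put $\mathsf B=(32n)^2$ and $\theta_j=\mathsf B^{-j}\lfloor\mathsf B^j\theta\rfloor$. Call a query *informative* if $x_1\ne0$. Responses to other queries do not depend on $\theta$.

Index potential calls by round, rollout and step, and attach an independent coin and Gaussian variable to each. In the surrogate experiment, the $k$-th informative call of a rollout in round $i$ is answered with $\theta_{2(i-1)+\min(k,2)}$ in place of $\theta$. The output depends on $\theta$ only through $\theta_{2r}$. It is therefore stabilizing with probability at most $2^{1-d/2}\mathsf B^{2r}$.

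**Third informative calls are rare.** The second informative call of a rollout follows a return step, so its state is a multiple of $e_1$. From such a state, $d-1$ consecutive relay steps are needed to make $x_d$ nonzero, whatever the controls. A third informative call requires such a run.

Whether a call is made is independent of the coins attached to it and to the later steps of its rollout. A union bound shows that the surrogate has a third informative call with probability at most $n2^{1-d}$.

**Coupling.** Consider a potential call in round $i$ of the surrogate. Fix $k\in\{1,2\}$ and let $j=2(i-1)+k$. The event that this is the $k$-th informative call of its rollout depends on $\theta$ only through $\theta_{j-1}$. On that event, the same is true of the ratio $a=u/x_1$. This is where the absence of interaction within a round is used.

Given $\theta_{j-1}$, the seed and the earlier noise, $\theta$ is thus uniform on an interval of length $\mathsf B^{1-j}$. The true and surrogate responses differ only in one centered normal coordinate, whose standard deviation is $2|x_1||a-\theta|$ or $2|x_1||a-\theta_j|$.

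Centered normal laws with standard deviations $\sigma'\le\sigma$ are within total variation $1-\sigma'/\sigma$, since the wider density is at least $\sigma'/\sigma$ times the narrower. The distance between the two responses is therefore at most $\min(1,\mathsf B^{-j}/|a-\theta|)$. Its conditional mean is at most
$$\frac{2(1+\log\mathsf B)}{\mathsf B}\le\frac4{\sqrt{\mathsf B}}.$$

Given $\theta$, couple the two experiments maximally, call by call, until they first differ. Summing over the calls made in the surrogate bounds the true success probability by
$$\frac{4n}{\sqrt{\mathsf B}}+n2^{1-d}+2^{1-d/2}\mathsf B^{2r}.$$
If $n\le2^{d/(8r)-6}$, each term is at most $1/8$. This contradicts success with probability $1/2$ for every $\theta$. ∎

### C.2 Obtaining the bound in (13)

The proof uses Assouad's method (Tsybakov, 2009, Chapter 2). Put $q=9/\kappa$ and $\alpha^2=50\varepsilon/(Tm)$, so that $m\alpha^2\le1/200$. For $\Theta_t\in\{\pm\alpha\}^{m\times d}$, define
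$$G_tz=q^{-1/2}\,\iota_t\,\big\langle g_t,\,(x,\ u-\Theta_tx)\big\rangle\,w_t,\qquad M_t=\frac\varepsilon TI,\qquad Q_T=I.$$
Here $\iota_t\sim\text{Bernoulli}(q)$, $g_t\sim\mathcal N(0,I_p)$ and $w_t\sim\mathcal N(0,I_d/d)$ are independent. Assumption 1 holds with constant $9/q=\kappa$.

**Reduction to sign recovery.** Start from $\mathbb EX_0X_0^\top=I/d$ and apply gains $\hat K_t$. Then $\mathbb EX_tX_t^\top=a_tI/d$, where
$$a_0=1,\qquad a_{t+1}=a_t\big(1+\|\hat K_t-\Theta_t\|_F^2/d\big).$$
From this initial second moment at any starting time, the gains $\Theta_t$ cost at most $1+2\varepsilon$. Thus $\operatorname{Tr}P_t/d\le1+2\varepsilon$. It follows that
$$|z|^2_{H_t}\le\frac\varepsilon T|z|^2+2\big(|x|^2+|u-\Theta_tx|^2\big)\le7d|z|^2,$$
which verifies Assumption 2.

The cost of $\hat K$ is at least $a_T$. If $\hat K$ is $\varepsilon$-optimal, then
$$\sum_t\|\hat K_t-\Theta_t\|_F^2/d\le(1+\varepsilon)(1+2\varepsilon)-1\le5\varepsilon.$$
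At most one tenth of the $Tmd$ entries of $\hat K$ can then have the wrong sign. Success with probability $2/3$ makes the expected fraction of wrong signs at most $\frac13+\frac23\cdot\frac1{10}=0.4$.

**Information in one call.** Consider a query $z\ne0$ at time $t$. Let $e=u-\Theta_tx$ and $\nu=|x|^2+|e|^2$. Flipping entry $(i,j)$ of $\Theta_t$ changes $\nu$ to
$$\nu'=\nu\pm4\alpha x_je_i+4\alpha^2x_j^2\ \ge\ (1-2\alpha)^2\nu\ \ge\ \nu/2.$$
By data processing, the Kullback–Leibler divergence between the two responses is at most
$$q\operatorname{KL}\big(\mathcal N(0,\nu)\,\|\,\mathcal N(0,\nu')\big)\le q\,\frac{(\nu-\nu')^2}{2\nu\nu'}\le q\,\frac{(\nu-\nu')^2}{\nu^2}.$$
The sum over $(i,j)$ is at most
$$\frac q{\nu^2}\big(32\alpha^2|x|^2|e|^2+32m\alpha^4|x|^4\big)\le9q\alpha^2.$$
Flips at other times do not affect this response.

**Conclusion.** The last bound holds for every query, so the chain rule applies to any adaptive algorithm. The divergences between the law of the data under $\Theta$ and under its $Tmd$ single flips sum to at most $9q\alpha^2n$. By Pinsker's and Jensen's inequalities, their average total variation distance is at most
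$$\Big(\frac{9q\alpha^2n}{2Tmd}\Big)^{1/2}.$$
If $n\le Tmd/(450q\alpha^2)$, this is at most $0.1$. Under uniformly random signs, the expected fraction of wrong signs is then at least $0.45$, a contradiction. Hence
$$n>\frac{Tmd}{450q\alpha^2}=\frac{\kappa\,d\,m^2T^2}{202500\,\varepsilon}.\qquad∎$$
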